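# A Short Proof of the Learning Curve in Kernel Ridgeless Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Cheng, Lucchi, Kratsios and Belius on the bias of kernel ridgeless regression with generic features and polynomial eigen-decay. We make three contributions: 1) we derive its rates in about one page from the matrix Chernoff, Markov and Cauchy–Schwarz inequalities; 2) for targets outside the RKHS, the same proof gives a polynomially faster rate; 3) we show that the logarithmic factor in our bounds cannot be removed. This factor is omitted from the printed theorem, which is therefore false if read literally. Away from two endpoints, we determine its optimal power.

## 1 Introduction

The learning curve of kernel ridge regression (KRR) describes how the test error decays with the sample size $n$. Cheng, Lucchi, Kratsios and Belius [1] studied it under weak assumptions on the features. Their main theorem ("Improved upper bound", Section 3.2 of [1]) concerns the ridgeless regressor, with eigenvalues $\lambda_k\asymp k^{-1-a}$ and target coefficients $|\theta^*_k|\asymp k^{-r}$. With $s=\frac{2r+a}{1+a}$, it states that the bias satisfies

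$$
\mathcal B=\begin{cases}O(n^{-(r-a)_+}), & s<1,\\ \Theta(n^{-(2r+a)}), & 1\le s\le 2,\\ O(n^{-2(1+a)}), & s>2.\end{cases}\tag{1}
$$

**Length of the argument.** The proof in [1] starts from the Master inequalities of [4, 5] and bounds three concentration coefficients. For $s>1$ it first solves the problem with a strong ridge, and then transfers the result to zero ridge through fractional operator powers.

> *Q1: Can the ridgeless bias be bounded directly?*

**Targets outside the RKHS.** The first line of (1) gives no decay when $r\le a$.

> *Q2: Does the bias decay for every $r>0$?*

**Logarithmic factors.** The appendix propositions behind (1) are stated up to logarithms, which are then dropped. The lower bound proved there is a worst case over targets.

> *Q3: Does (1) hold literally, without logarithms and for each fixed target?*

**Contributions.**

1. **Short proof.** We prove the rates in (1), with explicit logarithms for $s\ge1$, using no lemma of [1] (Theorem 3.1). Appendix A is the entire proof.
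2. **Faster rates.** For $s<1$ we obtain $\mathcal B=O(n^{-2r})$. The method also lowers the weak-ridge variance bound of [1] from $\tilde O(\sigma^2n^{2a})$ to $\tilde O(\sigma^2n^{a})$ (Corollary 3.3).
3. **Correct form of the theorem.** Counterexamples show that neither the logarithm nor the qualification on the lower bound can be dropped (Theorem 3.2).

## 2 Setting

### 2.1 Notations

Let $x\in\ell^2$ be a random feature vector with $\Sigma=\mathbb E[xx^\top]=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$, where $\lambda_1\ge\lambda_2\ge\dots>0$. Put $z=\Sigma^{-1/2}x$ and $\|v\|_M^2=v^\top Mv$. The subscripts $\le k$ and $>k$ select coordinates.

The rows of $X$ are $n$ independent copies $x_1,\dots,x_n$ of $x$, and $K=XX^\top$. For a ridge $\lambda\ge0$, the regressor, bias and variance are

$$
\hat\theta(y)=X^\top(K+n\lambda I)^{-1}y,\qquad \mathcal B=\|\theta^*-\hat\theta(X\theta^*)\|_\Sigma^2,\qquad \mathcal V=\mathbb E_\epsilon\|\hat\theta(\epsilon)\|_\Sigma^2 .
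$$

Here $\epsilon$ has independent centered entries of variance $\sigma^2$. If $\theta^*\notin\ell^2$, then $x^\top\theta^*$ is understood as an $L^2$ limit.

Let $Q$ be the orthogonal projection onto $\ker X$. For $\lambda=0$ and $\theta\in\ell^2$ we have $\theta-\hat\theta(X\theta)=Q\theta$.

Throughout, $n$ is sufficiently large. Implied constants depend only on the constants in the assumptions and on a fixed $\delta\in(0,1)$.

### 2.2 Assumptions and settings

Both assumptions are those of [1].

**Assumption (PE)** (Polynomial eigen-decay). For some $a,r>0$, we have $\lambda_k\asymp k^{-1-a}$ and $|\theta^*_k|\asymp k^{-r}$ for all $k\geq1$.

We write $\alpha=1+a$, so that $\alpha s=2r+a$ and $\alpha(1-s)=1-2r$.

**Assumption (GF)** (Generic features). Almost surely and uniformly in $k$,

$$
\|z_{\le k}\|^2\lesssim k,\qquad \|x_{>k}\|^2\asymp\operatorname{tr}\Sigma_{>k},\qquad \|x_{>k}\|_{\Sigma}^2\lesssim\operatorname{tr}\Sigma_{>k}^2 .
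$$

Together they give $\|x_{>k}\|^2\asymp k^{-a}$ and

$$
x^\top(\Sigma+tI)^{-1}x\lesssim t^{-1/\alpha}\qquad(t>0).\tag{2}
$$

For $t\le1$, bound the left side by $\|z_{\le k}\|^2+\|x_{>k}\|^2/t$ with $k=\lceil t^{-1/\alpha}\rceil$. For $t>1$, bound it by $\|x\|^2/t$.

## 3 Main result

### 3.1 Overview

Table 1 defines a rate $\varepsilon_n$ and an exponent $c$.

| Source coefficient | Rate in (1) | $\varepsilon_n$ | $c$ in Theorem 3.1 | $c$ in Theorem 3.2 |
|---|---|---|---|---|
| $s<1$ | $n^{-(r-a)_+}$ | $n^{-(2r+as)}$ | $\alpha$ | $\alpha$ |
| $1<s<2$ | $n^{-(2r+a)}$ | $n^{-(2r+a)}$ | $\alpha s$ | $\alpha$ |
| $s\in\{1,2\}$ | $n^{-(2r+a)}$ | $n^{-(2r+a)}$ | $\alpha s+1$ | $\alpha+1$ |
| $s>2$ | $n^{-2(1+a)}$ | $n^{-2(1+a)}$ | $2\alpha$ | $\alpha$ |

*Table 1: Ridgeless bias under (PE) and (GF).*

**Theorem 3.1** (Learning curve). *Assume (PE) and (GF), and let $\lambda=0$.*

*(i) With probability at least $1-\delta-1/n$, we have $\mathcal B\lesssim(\log n)^c\,\varepsilon_n$. In particular, $\mathcal B\lesssim n^{-2r}$ if $s<1$.*

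*(ii) For every sample, the supremum of the bias over targets with $\|\theta\|_{\Sigma^{1-s}}\le1$ is $\gtrsim n^{-(2r+a)}$.*

*(iii) If the coefficients of $\theta^*$ are given independent uniform signs, then $\mathcal B\gtrsim n^{-(2r+a)}$ with probability at least $1-2/n$.*

Part (ii) is the lower bound behind the $\Theta$ in (1). Part (iii) shows that it also holds for most targets satisfying (PE).

### 3.2 Detailed discussion

**Upper bounds.** Theorem 3.1 and its proof answer the first two questions.

> *Q1:* **Yes. The error of the interpolant vanishes on the sample, so one inequality for such vectors suffices.**
>
> *Q2:* **Yes, faster than $n^{-2r}$.**

**The logarithm.** For $s\ge1$, Theorem 3.1 differs from a literal reading of (1). The next result shows that this is unavoidable. It plays no part in the proof of Theorem 3.1.

**Theorem 3.2** (Optimal form). *Let $\lambda=0$.*

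*(i) Theorem 3.1(i) holds with $c$ taken from the last column of Table 1.*

*(ii) For every $a\ge20$ and $s\ge1$ there are a feature distribution and a target, independent of $n$ and satisfying (PE) and (GF), such that for infinitely many $n$, with probability at least $1/4$,*

$$
\mathcal B\gtrsim(\log n)^{\alpha}\varepsilon_n\quad(s\le2),\qquad \mathcal B\ge(\log n)^{\alpha-o(1)}\varepsilon_n\quad(s>2).
$$

*(iii) For every $a\ge20$ and $1<s\le2$ there is another such pair for which $\mathcal B/\varepsilon_n\to0$ in probability along a subsequence.*

> *Q3:* **No. Both the logarithm-free upper bound and the fixed-target lower bound can fail.**

The proof in [1] truncates at an index $k\asymp n$, whereas its concentration estimate under (GF) requires $k\log k\lesssim n$.

**Ridge and variance.** The same two lemmas give the other polynomial (GF) entries in Table 1 of [1], up to logarithms in the weak-ridge and boundary cases.

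**Corollary 3.3.** *Assume (PE) and (GF). With probability at least $1-\delta-1/n$:*

*(i) If $\lambda\asymp n^{-b}$ with $0<b<\alpha$, then $\mathcal B\lesssim n^{-b\min\{s,2\}}$ (times $\log n$ if $s=2$) and $\mathcal V\lesssim\sigma^2n^{-1+b/\alpha}$.*

*(ii) If $\lambda\lesssim n^{-\alpha}$, then $\mathcal B$ obeys the bound of Theorem 3.1(i), and $\mathcal V\lesssim\sigma^2n^a(\log n)^\alpha$.*

We do not treat the entries for independent features or exponential decay, which are not part of (1).

## 4 Proof sketch

1. The matrix Chernoff inequality gives a *sampling inequality*: for all $h\in\ell^2$,
$$\|h\|_\Sigma^2\le\tfrac4n\|Xh\|^2+\tau\|h\|^2,\qquad\tau\asymp(\log n/n)^\alpha .$$
2. If $s>1$, the error $h=Q\theta^*$ satisfies $Xh=0$ and $\|h\|^2=\langle h,\theta^*\rangle$. One application of Cauchy–Schwarz then gives every rate, including the saturation at $s=2$.
3. If $s\le1$, we truncate the target and apply the same sampling inequality. Markov's inequality controls the discarded tail and the smallest eigenvalue of $K$.
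4. The lower bounds are dimension counts.

## 5 Related work

1. The closest results for $s>1$ are those of Li, Zhang and Lin [2], up to a factor $n^{o(1)}$, and of Long, Peng and Wu [3], up to logarithms. The argument of [2], adapted in [1], compares the resolvent with one at a larger ridge; in [1] this needs Cordes' inequality. Appendix A uses no empirical resolvent, no inequality for operator powers and no strong-ridge theorem. Theorem 3.1(ii) is known from [2, 3].
2. Barzilai and Shamir [4] introduced (GF) and proved the earlier bound for $s\le1$, building on Tsigler and Bartlett [5]. That route needs the Master inequalities and bounds at both ends of the spectrum of two random matrices. We keep only their elementary bound on the smallest eigenvalue of $K$, reproved as Lemma A.2.
3. Step 2 is a weighted form of the Aubin–Nitsche duality argument. Schaback [6] applies that argument to kernel interpolation, and Karvonen, Santin and Wenzel [7] reach intermediate orders by real interpolation. Step 3 follows the idea of escaping the native space, as in Narcowich, Ward and Wendland [8].
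4. Deriving sampling inequalities from matrix concentration is standard [9, 10]. A logarithmic loss at random points is known for the worst case over a Sobolev ball [11], where the bad target may depend on the sample. In Theorem 3.2 the target is fixed in advance.
5. Lemma C.1 combines a step in the style of randomized Kaczmarz [12] with a recursion for the expected residual. Epperly and Moreno [13] use such a recursion for adaptively sampled points.

## 6 Conclusion

The ridgeless learning curve under generic features follows from a sampling inequality and the orthogonality of the interpolation error. For $s>1$ and $s\ne2$, the rates in (1) hold with an additional factor $(\log n)^{1+a}$, and this power is optimal for $a\ge20$.

**Future potential work.** We did not optimize the threshold $20$, and we do not know whether the logarithm is needed for small $a$. A gap of one logarithm remains at $s\in\{1,2\}$. We also do not know whether the exponent $2r+as$ is optimal for $s<1$.

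---

# Appendix

Appendix A proves Theorem 3.1, Appendix B proves Corollary 3.3, and Appendix C proves Theorem 3.2.

## A Proof of Theorem 3.1

### A.1 Concentration of features

We use one outside result, the matrix Chernoff inequality [14, Theorem 1.1]. If $Y_1,\dots,Y_n$ are independent symmetric $d\times d$ matrices with $0\preceq Y_i\preceq RI$ and $\mathbb EY_i=I$, then $\frac1n\sum_iY_i\succeq\frac12I$ with probability at least $1-de^{-n/(8R)}$.

**Lemma A.1** (Sampling inequality). *There is a $\tau\asymp(\log n/n)^\alpha$ such that, with probability at least $1-1/n$,*

$$
\|h\|_\Sigma^2\le\tfrac4n\|Xh\|^2+\tau\|h\|^2\qquad\text{for all }h\in\ell^2.\tag{3}
$$

*Proof.* Let $d=\lceil n^{\alpha/a}\rceil$, $t=(M\log n/n)^\alpha$ and $T=\Sigma_{\le d}+tI$. Put

$$
Y_i=T^{-1/2}\big(x_{i,\le d}\,x_{i,\le d}^\top+tI\big)T^{-1/2}.
$$

Then $\mathbb EY_i=I$, and $\|Y_i\|\le1+O(n/(M\log n))$ by (2). For a large constant $M$, the Chernoff inequality gives, with probability at least $1-1/n$,

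$$
\|h_{\le d}\|_\Sigma^2\le\tfrac2n\|Xh_{\le d}\|^2+t\|h\|^2\le\tfrac4n\|Xh\|^2+\tfrac4n\|Xh_{>d}\|^2+t\|h\|^2 .
$$

Since $\|x_{>d}\|^2\lesssim d^{-a}\le n^{-\alpha}$, both $\frac1n\|Xh_{>d}\|^2$ and $\|h_{>d}\|_\Sigma^2$ are $O(n^{-\alpha})\|h\|^2$. ∎

**Lemma A.2** (Smallest eigenvalue, after [4]). *With probability at least $1-\delta/2$, we have $\|K^{-1}\|\lesssim n^{2a}$.*

*Proof.* Let $d=Mn^2$ for an integer $M$, and let $G=X_{>d}X_{>d}^\top\preceq K$. The diagonal entries of $G$ are $\gtrsim d^{-a}$, while

$$
\mathbb E\sum_{i\ne j}G_{ij}^2\le n^2\sum_{k>d}\lambda_k^2\lesssim d^{-2a}/M .
$$

Take $M$ to be a large multiple of $1/\delta$. By Markov's inequality, with probability at least $1-\delta/2$, the off-diagonal part has norm at most half the smallest diagonal entry. ∎

As $\delta$ is arbitrary, $K$ is almost surely invertible.

### A.2 Bias without ridge

We work on the event (3).

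**Case $s>1$.** Here $\theta^*\in\ell^2$. The error $h=Q\theta^*$ satisfies $Xh=0$ and $\|h\|^2=\langle h,\theta^*\rangle$. By (3) and Cauchy–Schwarz,

$$
\|h\|_{\Sigma+\tau I}^2\le2\tau\|h\|^2=2\tau\langle h,\theta^*\rangle\le2\tau\,\|h\|_{\Sigma+\tau I}\,\|\theta^*\|_{(\Sigma+\tau I)^{-1}} .
$$

Hence $\mathcal B\le4\tau S(\tau)$, where $S(t)=\sum_k t(\theta_k^*)^2/(\lambda_k+t)$. For $t\le1/2$,

$$
S(t)\lesssim t\sum_{k\le t^{-1/\alpha}}k^{\alpha-2r}+\sum_{k>t^{-1/\alpha}}k^{-2r}\lesssim\begin{cases}t^{s-1},&1<s<2,\\ t\log(1/t),&s=2,\\ t,&s>2.\end{cases}\tag{4}
$$

Setting $t=\tau$ gives the claim.

**Case $s\le1$.** Let $m=\lceil n^{(1+2a)/\alpha}\rceil$ and $y=X\theta^*_{>m}$. Then $\mathbb E\|y\|^2/n=\|\theta^*_{>m}\|_\Sigma^2\lesssim m^{-\alpha s}$. So $\|y\|^2\lesssim nm^{-\alpha s}$ with probability at least $1-\delta/2$.

The error equals $\theta^*_{>m}+h$, where $h=Q\theta^*_{\le m}-X^\top K^{-1}y$. The two terms of $h$ are orthogonal, so

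$$
Xh=-y,\qquad\|h\|^2\le\|\theta^*_{\le m}\|^2+y^\top K^{-1}y .
$$

By (3) and Lemma A.2,

$$
\mathcal B\lesssim m^{-\alpha s}+\tau\|\theta^*_{\le m}\|^2+\tau n^{1+2a}m^{-\alpha s}\lesssim\tau\Big(\sum_{k\le m}k^{-2r}+m^{1-2r}\Big).
$$

For $s=1$ this is $O(\tau\log n)$. For $s<1$ it is of order $\tau n^{(1+2a)(1-s)}\asymp(\log n)^\alpha n^{-(2r+as)}$. This proves (i).

### A.3 Matching lower bound

For (ii), choose $\theta\in\ker X$ supported on the first $n+1$ coordinates, with $\|\theta\|_{\Sigma^{1-s}}=1$. Its regressor is zero, so its bias is $\|\theta\|_\Sigma^2\ge\lambda_{n+1}^s\gtrsim n^{-(2r+a)}$.

For (iii), fix $X$ and let $\omega\in\{\pm1\}^{3n}$ be the first $3n$ signs. The vector $(\hat\theta_k/|\theta^*_k|)_{k\le3n}$ lies in a subspace of dimension at most $n$ that does not depend on the signs. If $P$ is the projection onto that subspace, then

$$
\mathcal B\ge\big(3n-\|P\omega\|^2\big)\min_{k\le3n}\lambda_k(\theta_k^*)^2 .
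$$

The variable $\|P\omega\|^2$ has mean $\operatorname{tr}P\le n$ and variance $2\sum_{i\ne j}P_{ij}^2\le2n$. It therefore exceeds $2n$ with probability at most $2/n$. Otherwise $\mathcal B\gtrsim n\cdot n^{-\alpha-2r}=n^{-(2r+a)}$. This completes the proof of Theorem 3.1. ∎

## B Ridge and variance

*Proof of Corollary 3.3.* Put $\kappa=\lambda+\tau$. For $\theta\in\ell^2$, let $h=\theta-\hat\theta(X\theta)$. The map $\theta\mapsto h$ is a positive contraction, so $\|h\|^2\le\langle h,\theta\rangle$. The normal equation $X^\top Xh=n\lambda(\theta-h)$ gives $\|Xh\|^2\le n\lambda\langle h,\theta\rangle$. By (3), $\|h\|_{\Sigma+\kappa I}^2\le5\kappa\langle h,\theta\rangle$, and so

$$
\|h\|_\Sigma^2\le25\kappa^2\sum_k\frac{\theta_k^2}{\lambda_k+\kappa}.\tag{5}
$$

Let $G=K(K+n\lambda I)^{-1}\preceq I$, and let $\nu\gtrsim n^{-2a}+n\lambda$ be the smallest eigenvalue of $K+n\lambda I$. Applying (3) to $\hat\theta(y)$ gives

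$$
\|\hat\theta(y)\|_\Sigma^2\le\Big(\frac4n+\frac\tau\nu\Big)y^\top Gy,\qquad\text{hence}\qquad\mathcal V\le\sigma^2\Big(\frac4n+\frac\tau\nu\Big)\operatorname{tr}G.\tag{6}
$$

In case (ii), $\kappa\asymp\tau$. For $s>1$, apply (5) to $\theta^*$. For $s\le1$, apply (5) to $\theta^*_{\le m}$ and (6) to $y=X\theta^*_{>m}$. This reproduces the bounds of Section A.2. The variance bound follows from $\operatorname{tr}G\le n$.

In case (i), $\kappa\asymp\lambda$ and $\tau/\nu\lesssim1/n$. Make the same split at $m=\lceil\lambda^{-1/\alpha}\rceil$. It gives $\mathcal B\lesssim\lambda^2\sum_{k\le m}k^{\alpha-2r}+m^{-\alpha s}$, which is the stated bound. Finally, $K$ differs from $X_{>m}X_{>m}^\top$ by a matrix of rank at most $m$, so

$$
\operatorname{tr}G\le m+\frac{\operatorname{tr}(X_{>m}X_{>m}^\top)}{n\lambda}\lesssim m+\frac{m^{-a}}{\lambda}\lesssim m.\qquad∎
$$

## C The logarithmic factor

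### C.1 Lowering its power

**Lemma C.1.** *There is a $t\asymp n^{-\alpha}$ such that $\mathbb E\|Q\theta\|^2\le2\sum_kt\theta_k^2/(\lambda_k+t)$ for every $\theta\in\ell^2$.*

*Proof.* Put $t_j=Mj^{-\alpha}$, $D_j=t_j(\Sigma+t_jI)^{-1}$ and $\gamma_j=1/t_{j+1}-1/t_j$. Since $\gamma_jt_j\le2^\alpha/j$, inequality (2) lets us fix $M\ge\lambda_1$ such that $\gamma_j\,x^\top D_jx\le1$ for all $j$.

Let $Q_j$ project onto $\{x_1,\dots,x_j\}^\perp$. We show by induction that $\mathbb E\|Q_{j-1}\theta\|^2\le2\|\theta\|_{D_j}^2$ for all $\theta$. For $j=1$ this holds because $2D_1\succeq I$.

For the step, put $\theta'=\theta-\gamma_j(x_j^\top D_j\theta)x_j$, which is independent of $Q_{j-1}$. Then

$$
\|Q_j\theta\|=\|Q_j\theta'\|\le\|Q_{j-1}\theta'\|,\qquad\|\theta'\|_{D_j}^2\le\|\theta\|_{D_j}^2-\gamma_j(x_j^\top D_j\theta)^2 .
$$

Thus $\mathbb E\|Q_j\theta\|^2\le2\theta^\top(D_j-\gamma_jD_j\Sigma D_j)\theta$. To conclude, note that $D_j-D_{j+1}=\gamma_jD_j\Sigma D_{j+1}\preceq\gamma_jD_j\Sigma D_j$. ∎

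*Proof of Theorem 3.2(i).* Only $s>1$ is new. There (3) gives $\mathcal B\le\tau\|Q\theta^*\|^2$. Apply Lemma C.1, Markov's inequality and (4). ∎

### C.2 Features that reveal a prescribed subspace

Fix $a\ge20$. From now on, $n$ runs through an increasing sequence of powers of $2^{10}$, called *scales*. The first scale is large, and the predecessor $n^-$ of each later scale satisfies $(n^-)^2\le\log\log n$.

Index the coordinates $2^i\le k<2^{i+1}$, called *level $i$*, by the dyadic intervals $I\subset[0,1)$ of length $2^{-i}$. Write $e_I$ for the basis vectors, and set

$$
\Lambda=\operatorname{diag}(|I|^\alpha),\qquad V_n=\operatorname{span}\{e_I:|I|>n^{-1.1}\}.
$$

Let $\psi_I$ be the Haar function, equal to $|I|^{-1/2}$ on the left half of $I$, to $-|I|^{-1/2}$ on the right half, and to zero elsewhere. Let $u$ be uniform on $[0,1)$. The vector $\psi(u)=(\psi_I(u))_I$ is centered and isotropic, and its level-$i$ part has norm $2^{i/2}$.

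**Lemma C.2.** *For each scale after the first, let $V_{n^-}\subset W_n\subset V_n$ with $\dim W_n\le n^{0.3}$. There is a finitely supported random vector $\zeta$, independent of $u$ and with $\|\zeta\|\le1/2$, such that $x=\Lambda^{1/2}(\psi(u)+\zeta)$ has the following properties.*

*(a) $\Sigma$ is diagonal, non-increasing and constant on each level, and $\Lambda\preceq\Sigma\preceq2\Lambda$. Assumption (GF) holds for any choice of orthonormal bases within the levels.*

*(b) With probability tending to one, a sample of size $n$ has $\Lambda^{1/2}\zeta_i\in W_n$ for all $i$, and*

$$
\|Qw\|\lesssim n^{2-3a/4}\|\Lambda^{-1/2}w\|\qquad\text{for all }w\in W_n.\tag{7}
$$

*Proof.* For each such scale, extend an orthonormal basis of $\Lambda^{-1/2}W_n$ to one of $V_n$. Call the original vectors *heavy* and give them weight $p=n^{-0.4}$. Give the others weight $p=n^{-3}$. For every scale and every basis vector $b$, let $\zeta=n^{-2}p^{-1/2}b$ with probability $p$. Let $\zeta=0$ with the remaining probability, which is at least $1/2$.

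(a) We have $\mathbb E\zeta\zeta^\top=\sum_nn^{-4}\Pi_n$, where $\Pi_n$ projects onto $V_n$. This gives the claims on $\Sigma$. Since $\|\zeta\|\le1/2$, the level-$i$ part of $z$ has squared norm $\asymp2^i$. Summing geometric series gives all three conditions of (GF).

(b) The probability that some $\zeta_i$ comes from a later scale, or from a non-heavy vector of scale $n$, tends to zero. This gives the first claim.

Divide $[0,1)$ into dyadic cells of length $n^{-1.5}$. The expected number of pairs of samples sharing a cell is at most $\sqrt n$. So, with probability tending to one, those of the first $n/2$ samples that have $\zeta=0$ occupy at least $n/8$ cells.

Fix a heavy vector $b$. Each remaining sample falls in one of these cells and has $\zeta=n^{-1.8}b$ with probability at least $n^{-0.9}/8$. Thus every heavy $b$ has such a sample, except with probability $n^{0.3}\exp(-n^{0.1}/16)$.

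If $u,u'$ share a cell, then $\|\Lambda^{1/2}(\psi(u)-\psi(u'))\|\lesssim n^{-3a/4}$. Since $Q$ annihilates the difference of the two samples, $\|Q\Lambda^{1/2}b\|\lesssim n^{1.8-3a/4}$. Expanding $\Lambda^{-1/2}w$ in the heavy vectors costs a factor of at most $n^{0.15}$, which gives (7). ∎

Both counterexamples use the target

$$
\theta^*=\sum_{i\ge0}\omega_i\,2^{i(1/2-r)}e_{H_i},\qquad H_i=[1-2^{-i},1),\quad\omega_i=\pm1 .
$$

In each level, choose an orthonormal basis in which $e_{H_i}$ has equal coordinates. In these bases $|\theta^*_k|\asymp k^{-r}$, so (PE) and (GF) hold by (a). The bias does not depend on the basis, so we keep computing with the $e_I$.

### C.3 Failure of the logarithm-free upper bound

The idea is to couple one component of the target to many intervals of length about $\log n/n$. The interpolant then moves part of that component into the intervals that contain no sample.

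*Proof of Theorem 3.2(ii).* Let $k=n$ if $s\le2$, and $k=(n^-)^2$ if $s>2$. Put $H=[1-1/k,1)$ and $A=(k/n)^{\alpha/2}$.

Let $q$ be a power of two with $0.02\log n\le qn\le0.04\log n$. Let $I_1,\dots,I_J$ be the first $J=n^{0.1}$ dyadic intervals of length $q$; they are disjoint from $H$. The number of them that contain no $u_i$ has mean $\mu=J(1-q)^n\ge n^{0.02}$. Its variance is at most $\mu$, because $(1-2q)^n\le(1-q)^{2n}$. Define

$$
w=e_H+A\mu^{-1/2}\sum_{j\le J}e_{I_j},\qquad v=\mu^{-1/2}\sum_{I_j\text{ empty}}e_{I_j}.
$$

Then $w$ is deterministic, and $\|v\|\to1$ in probability.

Let $W_n$ be spanned by $V_{n^-}$, by $w$, and by those $e_I\in V_n$ for which $I$ meets $\bigcup_jI_j$ but is not one of the $I_j$. Its dimension is $O(n^{0.2}\log n)$, so Lemma C.2 applies.

By Markov's inequality, $H$ contains at most $4n/k$ samples with probability at least $3/4$. We work on the intersection of this event with the event in (b) and with $\{1/2\le\|v\|\le2\}$.

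**Step 1: $\|Q(e_H+Av)\|=o(A)$.** We have $\|\Lambda^{-1/2}w\|\lesssim An^{\alpha/2+0.05}$. So (7) gives $\|Qw\|\lesssim An^{2.55-a/4}\le A/n$.

If $u_i\in I_j$, then $x_i=\pm q^{a/2}e_{I_j}+w'+w''$, where $w'\in W_n$ satisfies $\|\Lambda^{-1/2}w'\|\lesssim n^{0.55}$ and $w''\perp V_n$ satisfies $\|w''\|\lesssim n^{-0.55a}$. Since $Qx_i=0$,

$$
\|Qe_{I_j}\|\lesssim n^{a/2}\big(n^{2.55-3a/4}+n^{-0.55a}\big)\lesssim1/n .
$$

Removing the non-empty intervals from $w$ therefore changes $Qw$ by $O(AJ/n)=o(A)$.

**Step 2: $\|Qe_H\|\gtrsim A$.** Divide $H$ into dyadic cells of length $1/(16n)$. Each half of $H$ has at least $4n/k$ empty cells. Let $F$ equal $1$ on $4n/k$ empty cells of the left half, $-1$ on as many empty cells of the right half, and $0$ elsewhere.

Then $F=\sum_I\hat F_I\psi_I$, where the sum runs over $I\subset H$ with $|I|\ge1/(8n)$. Moreover $\|\hat F\|^2=1/(2k)$ and $\hat F_H=1/(2\sqrt k)$. Let $g$ be the multiple of $\Lambda^{-1/2}\hat F$ with $\langle g,e_H\rangle=1$, so that $\|g\|\lesssim1/A$. Put

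$$
g'=g-\frac{v}{A\|v\|^2}.
$$

This vector is orthogonal to $w$ and to the other generators of $W_n$, hence to every $\Lambda^{1/2}\zeta_i$. It is also orthogonal to every $\Lambda^{1/2}\psi(u_i)$, because $F(u_i)=0$ and $v$ involves only empty intervals. So $g'\in\ker X$, and

$$
\|Qe_H\|\ge\frac{\langle g',e_H\rangle}{\|g'\|}\gtrsim A .
$$

**Step 3: the bias of $e_H$.** Let $h=Qe_H$. By Step 1,

$$
\big|\,\|h\|^2+A\langle h,v\rangle\big|=|\langle h,Q(e_H+Av)\rangle|\le o(A)\|h\| .
$$

With Step 2 this gives $|\langle h,v\rangle|\gtrsim A$. The vector $v$ lies in a level whose eigenvalue is at least $q^\alpha$. Hence $\|h\|_\Sigma^2\gtrsim q^\alpha A^2$.

**Step 4: one target for all scales.** Take the signs $\omega_i$ independent and uniform. The error is linear in the target, so it has the form $E\pm k^{1/2-r}h$, where $E$ does not depend on the sign attached to $H$. For at least one value of that sign,

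$$
\mathcal B\ge k^{1-2r}\|h\|_\Sigma^2\gtrsim k^{\alpha(2-s)}(\log n)^\alpha n^{-2\alpha}.\tag{8}
$$

So (8) has probability at least $3/8-o(1)$ over the signs and the sample. By the reverse Fatou lemma, there is a fixed sign sequence for which (8) has probability at least $1/4$ at infinitely many scales. Finally, substitute $k=n$ if $s\le2$, and use $k\le\log\log n$ if $s>2$. ∎

### C.4 Failure of the fixed-target lower bound

*Proof of Theorem 3.2(iii).* Take all $\omega_i=1$. Let $w=\Pi_n\theta^*$, and apply Lemma C.2 with $W_n=V_{n^-}+\mathbb Rw$. We have

$$
\|\theta^*-w\|^2\lesssim n^{-1.1\alpha(s-1)},\qquad\|\Lambda^{-1/2}w\|^2\lesssim n^{1.1\alpha(2-s)}\log n .
$$

Since $4-1.5a+1.1\alpha<0$, inequality (7) gives $\|Q\theta^*\|^2\lesssim n^{-1.1\alpha(s-1)}$. By (3), with probability tending to one along the scales,

$$
\mathcal B\le\tau\|Q\theta^*\|^2=o(n^{-\alpha s}).\qquad∎
$$
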